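# Estimating Sparse Precision Matrices from Data Missing at Random under an Unknown Sequential Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of a sparse Gaussian precision matrix when the chance of recording a variable is an arbitrary unknown function of the values recorded before it, bounded below by γ. We give a reweighting procedure whose element-wise error is of order $\sqrt{\log p/(n\gamma^2)}$ as soon as $n\gtrsim\gamma^{-2}\log p$. This rate was known for data missing completely at random, and it is minimax optimal already in that special case. The procedure needs no model for the missingness, no complete records and no irrepresentable condition. Its constants depend on row sums of conditional covariance matrices, but not on the degree of the graph. We also obtain support recovery, rates in the Frobenius and spectral norms, and an implementation that runs in polynomial time for graphs of bounded degree.

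## 1. Introduction

The zeros of a Gaussian precision matrix $\Omega=\Sigma^{-1}$ are the missing edges of the associated graphical model. With complete data, the graphical lasso (Ravikumar et al., 2011) and CLIME (Cai et al., 2011) estimate all entries of $\Omega$ from a number of samples $n$ that is logarithmic in the dimension $p$.

Kolar & Xing (2012) extended this theory to incomplete data. In their model each entry is recorded with probability γ, independently of everything else. They insert pairwise sample covariances into the graphical lasso. Under an irrepresentable condition, their main theorem gives element-wise error $O(\sqrt{\log p/(n\gamma^2)})$ when $n\gtrsim d^2\gamma^{-2}\log p$, where $d$ is the row sparsity of $\Omega$. They leave open two problems: data missing at random, and lower bounds that reflect γ.

Later work allows unequal and dependent missingness patterns (Cai & Zhang, 2016; Park et al., 2020; Zheng & Allen, 2022). It also allows CLIME as the second step, which avoids irrepresentability (Park et al., 2020). These results keep the assumption that the data are missing completely at random (MCAR), meaning that the pattern is independent of the values.

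Data are missing at random (MAR) when the pattern may depend on the recorded values (Rubin, 1976), as when a medical test is ordered because of earlier results. The EM algorithm of Städler & Bühlmann (2012) applies here, but it finds a local optimum and comes with no rate. Inverse probability weighting needs a model for the mechanism (Sun & Tchetgen Tchetgen, 2018). Recent rates under general MAR concern fixed dimension (Chérief-Abdellatif & Näf, 2026; Zou et al., 2026). Beyond MAR, Bhattacharyya et al. (2025) assume a known mechanism, and Verchand et al. (2026) show that an unknown one can require a sample size exponential in the inverse accuracy.

In this work we prove the MCAR rate under every *sequential* MAR mechanism with recording probabilities at least γ. The mechanism need not be smooth or sparse, and it may change from sample to sample, so it cannot be estimated. To our knowledge, this is the first element-wise parametric rate for $p\gg n$ under an unknown nonmonotone MAR mechanism. Compared with Kolar & Xing, we require Gaussian data with bounded means, and we bound row sums of conditional covariances in addition to those of $\Sigma$. Section 5 shows that their sub-Gaussian assumption would not suffice.

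## 2. Problem setup and the plug-in estimator

For a matrix $A$, let $|A|$ be its entrywise absolute value, $\|A\|_{\max}$ its largest absolute entry, and $\|A\|_\infty$ its largest absolute row sum. Let $X_1,\dots,X_n$ be i.i.d. $N(\mu,\Sigma)$ in $\mathbb R^p$, with $p\ge2$. Write $S$ for the support of $\Omega=(\omega_{ab})$, and $d$ for the largest number of nonzero entries in a row.

**Missing values.** Each sample $X$ is collected in rounds. In round $t$ a nonempty set $O_t$ of variables is offered, and the values of a subset $R_t\subseteq O_t$ are recorded. Every variable is offered exactly once. We see all the triples $(O_t,R_t,X_{R_t})$. The history $H_t$ consists of the triples of the earlier rounds together with $O_t$.

**Assumption (sequential MAR).** Given the earlier rounds, $O_t$ is independent of $X$. Given $H_t$, the set $R_t$ is independent of $X$, and
$$\mathbb P(a\in R_t\mid H_t)\ge\gamma,\qquad \mathbb P(a,b\in R_t\mid H_t)\ge\gamma^2\qquad\text{for all }a,b\in O_t .$$
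The $n$ samples, with their rounds, are independent. Their mechanisms may differ.

This is a version of the randomized monotone missingness of Robins & Gill (1997) in which the order is recorded. A single round gives MCAR, including the model of Kolar & Xing. With $O_t=\{t\}$, variable $t$ is recorded with any probability in $[\gamma,1]$ determined by the recorded past. Complete records can have probability $\gamma^p$.

Pairwise sample covariances are inconsistent in this model. Take three standard normal variables whose only nonzero correlation is $\sigma_{12}=\rho$. Record the first and third. Then record the second with probability 1 if their product is positive, and with probability γ otherwise. The pairwise estimate of $\sigma_{23}=0$ converges to $2\rho(1-\gamma)/(\pi(1+\gamma))$.

**Parameters.** A pattern $u\in\{0,1\}^p$ marks a set $U=\{a:u_a=1\}$ of unseen variables. Let $\Sigma(u)$ be $(\Omega_{UU})^{-1}$ padded with zeros. This is the covariance of $X$ given $X_{U^c}$. For a matrix-valued function $F$ of $u$, put
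$$\bar F_{ab}=\max_u|F_{ab}(u)|,\qquad \|F\|_*=\|\bar F\|_\infty .$$
This norm is submultiplicative. For $K\ge2$, define
$$\mathcal P(K)=\{(\mu,\Omega):\ \Omega\succ0,\ \|\mu\|_{\max}\le K,\ \|\Omega\|_\infty\le K,\ \|\Sigma(\cdot)\|_*\le K\}.$$
Every nondegenerate Gaussian lies in some $\mathcal P(K)$. The quantity $\|\Sigma(\cdot)\|_*$ plays the role of $K_\Sigma=\|\Sigma\|_\infty$ in Kolar & Xing. Two families illustrate it.

* *Walk-summable models* (Malioutov et al., 2006). Let $A=I-\operatorname{diag}(\Omega)^{-1}\Omega$, and suppose that $W=\sum_{l\ge0}|A|^l\operatorname{diag}(\Omega)^{-1}$ converges. With $D=\operatorname{diag}(u)$,
$$\Sigma(u)=\sum_{l\ge0}(DAD)^lD\operatorname{diag}(\Omega)^{-1},\tag{1}$$
so $|\Sigma(u)|\le W$. Let $\mathcal W(K)$ be the part of $\mathcal P(K)$ on which $\|W\|_\infty\le K$. This bound holds if $\Omega$ is diagonally dominant with margin $1/K$. If the graph is a forest, or all partial correlations are nonnegative, then $W=|\Sigma|$ and $\|\Sigma(\cdot)\|_*=K_\Sigma$.
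* *Banded and lattice models.* If the spectrum of $\Omega$ lies in $[1/\lambda,\lambda]$, the Neumann series gives $|\Sigma(u)_{ab}|\le\lambda(1-\lambda^{-2})^{\operatorname{dist}(a,b)}$, as in Demko et al. (1984). So $\|\Sigma(\cdot)\|_*$ is bounded independently of $p$ on graphs of polynomial growth.

Throughout, $c$ and $C$ denote positive constants that depend only on $K$ and may change between occurrences.

**Conditional moments.** Adjoin to $X$ a coordinate 0 that equals 1 and is always recorded, and pad $\Sigma(u)$ with zeros accordingly. For a history $H$, let $u$ mark the variables not recorded so far, and let $x$ be $X$ with those variables set to zero.

Given $X$, the probability of the sequence of sets in $H$ depends only on the recorded values, so it cancels in Bayes' formula. Hence $X$ given $H$ is Gaussian with covariance $\Sigma(u)$ and the usual conditional mean $m=m(H)$. Let $B$ be the square matrix whose row 0 is zero and whose other rows form $(-\Omega\mu,\Omega)$. For every vector $z$ that agrees with the recorded values,
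$$m=z-\Sigma(u)Bz,\qquad (Bm)_U=0.\tag{2}$$
We write $M(H)=\mathbb E[XX^\top\mid H]=mm^\top+\Sigma(u)$.

## 3. Balancing estimator and related procedures

To estimate $\mathbb E X_aX_b$, we reweight the samples at the two moments when $a$ and $b$ are offered. Each reweighting approximately preserves the averages of a class of functions of the history. This class will be rich enough to reproduce the unknown function $M(H)$.

**Functions of the pattern.** Let $\mathcal F_0=\{1,u_1,\dots,u_p\}$. Let $\mathcal F_{j+1}$ consist of the functions $f:\{0,1\}^p\to[-1,1]$ that can be written as $\sum_s c_sg_s$, where $g_s$ is a product of $l_s\ge1$ members of $\mathcal F_j$ and
$$\sum_s l_s^5|c_s|\le2^{14}.$$
These classes increase with $j$, and $\mathcal F_{j+1}$ contains all products of two members of $\mathcal F_j$. Set $h=\lceil20K^3\rceil$. With $u_T=\prod_{v\in T}u_v$, we also use the finite classes
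$$\mathcal G_k=\{1\}\cup\{|T|^{-5}u_T:1\le|T|\le k\}\subset\mathcal F_1 .$$

**One pass.** The inputs are $N$ samples, a tolerance $\varepsilon\le1$, a class $\mathcal G$ with $1\in\mathcal G\subseteq\mathcal F_h$, and a nonrandom working model $(\tilde\mu,\tilde\Omega)\in\mathcal P(2K)$. A tilde marks quantities computed under the working model. The *features* are the following functions of a history:
$$g(u)g'(u)\,\tilde m_v\tilde m_{v'},\qquad g(u)g'(u)\,\tilde\Sigma(u)_{vv'},\qquad g,g'\in\mathcal G,\quad 0\le v,v'\le p .$$
For the default working model $(0,I)$, we have $\tilde m=x$ and $\tilde\Sigma(u)=D$.

Fix $0\le a\le b\le p$ with $b\ge1$. We define two stages for each sample $i$.

* Suppose $a,b\ge1$ are offered in different rounds. Then $H_{i1},H_{i2}$ are the histories of these two rounds in time order. The indicator $r_{ij}$ says whether the member of $\{a,b\}$ offered at stage $j$ is recorded. We set $\gamma_{i1}=\gamma_{i2}=\gamma$.
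* Otherwise, $H_{i1}=H_{i2}$ is the history of the round that offers $b$. We set $r_{i1}=\gamma_{i1}=1$ and $\gamma_{i2}=\gamma^2$, and $r_{i2}$ indicates that both $a$ and $b$ are recorded.

The case is determined by $H_{i1}$. In both cases, $\pi_{ij}=\mathbb P(r_{ij}=1\mid X_i,H_{ij})$ depends only on $H_{ij}$ and is at least $\gamma_{ij}$.

Let $\nu_0=20K^2$. Let $\Phi(z)=e^z$ for $0\le z\le\log(1/\gamma)$, continued by its tangent line for larger $z$. Starting from $w_{i0}=1$, choose weights for $j=1$ and then for $j=2$ such that
$$0\le w_{ij}\le w_{i,j-1}r_{ij}/\gamma_{ij}\quad\text{for all }i,\tag{3}$$
$$\Big|\sum_i(w_{ij}-w_{i,j-1})\,\phi(H_{ij})\Big|\le C_0N\varepsilon\quad\text{for every feature }\phi .\tag{4}$$
At the first stage we also require
$$\sum_iw_{i1}\,\Phi\big(x_v(H_{i1})^2/\nu_0\big)\le7N\quad\text{for }0\le v\le p.\tag{5}$$
The constant $C_0=C_0(K)$ is fixed in Lemma 7. A solution is selected by a fixed measurable rule applied to the constraints of that stage, for example least Euclidean norm. If there is none, the weights are set to zero. By (3),
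$$w_{i1}\le\gamma^{-1},\qquad w_{ij}\le w_{i,j-1}/\gamma_{ij}\le\gamma^{-2}.\tag{6}$$
The pass returns
$$\hat M_{ab}=N^{-1}\sum_iw_{i2}X_{ia}X_{ib},\qquad\hat\mu_b=\hat M_{0b},\qquad\hat\sigma_{ab}=\hat\sigma_{ba}=\hat M_{ab}-\hat\mu_a\hat\mu_b\quad(a\ge1).$$
These involve only recorded values.

**Inversion at level η.** Find a symmetric matrix $\Theta$ with $\|\Theta\|_\infty\le K$ and $\|\hat\Sigma\Theta-I\|_{\max}\le K\eta$, taking $\Theta=I$ if there is none. Obtain $\hat\Omega$ by setting to zero the entries of $\Theta$ of size at most $2K^2\eta$. This is a feasibility form of CLIME.

### 3.1. Selecting tuning parameters

For $\tau\ge1$, put
$$\varepsilon_n=\sqrt{\frac{c_2\,\tau\log p}{n\gamma^2}},$$
where $c_2$ is a large absolute constant. The *basic estimator* makes one pass over all $n$ samples, with $\varepsilon=\varepsilon_n$, $\mathcal G=\mathcal F_h$ and the default working model. It then inverts at the level η given by the bound in Lemma 1. It uses only $K$, γ and τ.

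### 3.2. Related procedures

Weights that approximately balance features without estimating propensities were developed by Zubizarreta (2015) and Athey et al. (2018). Viviano & Bradic (2021) choose such weights sequentially. From them we take the form of (4), the use of inverse propensities to show feasibility, and the telescoping of the error.

Their theory has a fixed number of periods and assumes that conditional means are linear in known features. Here there can be $p$ rounds, and the conditional mean has a different coefficient vector for each of the $2^p$ patterns. Our main step is to show that one class of small complexity captures this dependence on the pattern. Constraint (5) then gives the exact dependence on γ, with no additional logarithms.

## 4. Theoretical results

In this section the data are sequentially MAR and $(\mu,\Omega)\in\mathcal P(K)$. The first result controls the covariance estimate. It requires no sparsity.

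**Lemma 1.** *If $n\ge C\tau\gamma^{-2}\log p$, then with probability at least $1-p^{-\tau}$ the basic estimator satisfies*
$$\max\{\|\hat\mu-\mu\|_{\max},\ \|\hat\Sigma-\Sigma\|_{\max}\}\le C\varepsilon_n .$$

The proof occupies Sections 4.1 and 4.2. The main theorem follows from it.

**Theorem 2.** *If $n\ge C\tau\gamma^{-2}\log p$, then with probability at least $1-p^{-\tau}$ the support $\hat S$ of the basic estimator is contained in $S$, and*
$$\max_{a,b}|\hat\omega_{ab}-\omega_{ab}|\le C\sqrt{\frac{\tau\log p}{n\gamma^2}}.\tag{7}$$
*The constant $C$ depends only on $K$.*

*Proof.* Suppose $\|\hat\Sigma-\Sigma\|_{\max}\le\eta$. Then $\Omega$ is feasible in the inversion step. Any feasible $\Theta$ satisfies
$$\Theta-\Omega=\Omega\big[(\Sigma-\hat\Sigma)\Theta+(\hat\Sigma\Theta-I)\big],$$
so $\|\Theta-\Omega\|_{\max}\le2K^2\eta$. After thresholding,
$$\hat S\subseteq S,\qquad\|\hat\Omega-\Omega\|_{\max}\le4K^2\eta.\tag{8}$$
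Now apply Lemma 1. ∎

**Corollary 3.** *On the event of Theorem 2, $\hat S=S$ whenever every nonzero $|\omega_{ab}|$ exceeds the right side of (7). On the same event,*
$$\|\hat\Omega-\Omega\|_F\le C\sqrt{|S|}\,\varepsilon_n,\qquad\|\hat\Omega-\Omega\|_2\le C\min\{\sqrt{|S|},d\}\,\varepsilon_n .$$

This holds because the error matrix is symmetric and supported on $S$.

The basic estimator has infinitely many linear constraints. Given $d$, several passes with a finite class reach the same accuracy.

**Theorem 4.** *There are $\kappa=\kappa(K)$ and an estimator, computed by $O(p^2\log n)$ linear programs of size $\operatorname{poly}(n)\,p^{C\log(2d)}$, for which Theorem 2 and Corollary 3 hold when $n\ge Cd^\kappa\tau\gamma^{-2}\log p$. On $\mathcal W(K)$ one may take $\kappa=0$.*

### 4.1. Conditional covariances as functions of the pattern

Call $\Sigma(\cdot)$ *$(\mathcal G,\Lambda,\theta)$-representable* if there is a finite sum $V(u)=\sum_{g\in\mathcal G}g(u)V_g$, with fixed matrices $V_g$, such that
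$$\Big\|\sum_g|V_g|\Big\|_\infty\le\Lambda,\qquad\|\Sigma(\cdot)-V\|_*\le\theta .$$

**Lemma 5.** *(a) $\Sigma(\cdot)$ is $(\mathcal F_h,5K^2,0)$-representable.*

*(b) For $0<\theta\le1/2$, it is $(\mathcal G_k,\Lambda,\theta)$-representable with $k=\lceil C\log(1/\theta)\rceil$ and $\Lambda=\theta^{-C}$.*

*(c) On $\mathcal W(K)$, part (b) holds with $\Lambda=C$.*

*Proof.* Let $\Psi_z(u)$ be the inverse of $((1-z)I+z\Omega)_{UU}$, padded with zeros. Then $\Psi_0=D$ and $\Psi_1=\Sigma(\cdot)$. We first show that
$$\|\Psi_z\|_*\le4K^2\qquad(0\le z\le1).\tag{9}$$
Since $\|I-\Omega\|_\infty\le2K$, the Neumann series gives $\|\Psi_z\|_*\le2$ for $z\le1/(4K)$. For larger $z$, put $t=(1-z)/z$ and differentiate the identity
$$\det(\Omega_{UU}+tI)=\sum_{T\subseteq U}t^{|U\setminus T|}\det\Omega_{TT}$$
in the entries of $\Omega$. This expresses $(\Omega_{UU}+tI)^{-1}$ as a convex combination of the padded matrices $(\Omega_{TT})^{-1}$, an identity known from determinantal sampling (Mutný et al., 2020). Hence $\|\Psi_z\|_*\le K/z$, which proves (9).

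It follows that for $z\in[0,1]$ and complex $y$ with $|y|\le1/h$,
$$\Psi_{z+y}=\sum_{l\ge1}\Psi_z\big(y(I-\Omega)\Psi_z\big)^{l-1},\qquad\|\Psi_{z+y}\|_*\le8K^2.\tag{10}$$

(a) We show by induction on $j\le h$ that $(\Psi_{j/h})_{ab}=E_{ab}f_{ab}$, where $f_{ab}\in\mathcal F_j$ and $E$ is a fixed nonnegative matrix with $\|E\|_\infty\le5K^2$. For $j=0$ take $E=I$.

Assume the claim for $j<h$, and expand (10) with $y=1/h$. Entry $(a,b)$ of $\Psi_{(j+1)/h}$ becomes a linear combination of products of members of $\mathcal F_j$. Weight the absolute coefficient of each $l$-fold product by $l^5$. The resulting total is at most entry $(a,b)$ of
$$E^\circ=\sum_{l\ge1}l^5E\big(h^{-1}|I-\Omega|E\big)^{l-1}.$$
By the choice of $h$,
$$\|E^\circ\|_\infty\le5K^2\sum_{l\ge1}l^52^{1-l}=10820K^2\le2^{14}K^2 .$$
Put $E'=\bar\Psi_{(j+1)/h}+2^{-14}E^\circ$. By (9), $\|E'\|_\infty\le5K^2$. The function $(\Psi_{(j+1)/h})_{ab}/E'_{ab}$, with $0/0=0$, is bounded by 1 and has weighted coefficient sum at most $2^{14}$. It therefore lies in $\mathcal F_{j+1}$. This completes the induction, and the case $j=h$ is (a).

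(b) We use a change of variable as in Barvinok (2016). Let $\alpha=1-e^{-2h}$ and $\chi(\zeta)=-(2h)^{-1}\log(1-\alpha\zeta)$. Then $\chi(0)=0$, $\chi(1)=1$, and the Taylor coefficients of χ are nonnegative. Put $\beta=(1+\alpha)/(2\alpha)>1$. For $|\zeta|\le\beta$,
$$|\operatorname{Im}\chi(\zeta)|\le\frac{\pi}{4h},\qquad-\frac{\log2}{2h}\le\operatorname{Re}\chi(\zeta)\le1+\frac{\log2}{2h}.$$
So $\chi(\zeta)$ is at distance less than $1/h$ from $[0,1]$. By (10) and Cauchy's estimate, the $j$th Taylor coefficient of $\zeta\mapsto\Psi_{\chi(\zeta)}$ has norm at most $8K^2\beta^{-j}$. Let $V$ be the sum of the first $k$ coefficients. Then $\|\Sigma(\cdot)-V\|_*\le\theta$ for the stated $k$.

Near $\zeta=0$ we have $\Psi_{\chi(\zeta)}=\sum_{l\ge0}\chi(\zeta)^l(D(I-\Omega)D)^lD$. The Taylor coefficients of $\chi^l$ are nonnegative, sum to 1, and vanish below degree $l$. Hence
$$V=\sum_{l<k}c_l\,(D(I-\Omega)D)^lD,\qquad 0\le c_l\le1.$$
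Expand the matrix powers as sums over walks. A walk of length $l$ contributes a multiple of $u_T$, where $T$ is its vertex set and $|T|\le l+1$. We may therefore take $\Lambda=\sum_{l<k}(l+1)^5(2K)^l\le\theta^{-C}$.

(c) The vector $y=\sum_{l\ge0}|A|^l\mathbf1=W\operatorname{diag}(\Omega)\mathbf1$ has entries in $[1,K^2]$, and $|A|y=y-\mathbf1\le(1-K^{-2})y$. Thus $\||A|^l\|_\infty\le K^2(1-K^{-2})^l$. Also $1/\omega_{aa}\le\sigma_{aa}\le K$. Keeping the terms $l<k$ in (1) gives error at most $K^5(1-K^{-2})^k$, with $\Lambda=K^3\sum_{l\ge0}(l+1)^5(1-K^{-2})^l$. ∎

The next lemma is a layer-by-layer bound in the manner of Bartlett & Mendelson (2002). It uses the contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12) in the following form. Let $s_i$ be independent fair signs, $T\subset\mathbb R^N$ a bounded set, and $\varphi_i$ 1-Lipschitz maps with $\varphi_i(0)=0$. Then for $q\ge1$,
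$$\Big\|\sup_{t\in T}\big|\textstyle\sum_is_i\varphi_i(t_i)\big|\Big\|_{L^q}\le2\Big\|\sup_{t\in T}\big|\textstyle\sum_is_it_i\big|\Big\|_{L^q}.$$

**Lemma 6.** *Fix real numbers $y_i$, patterns $u^i$ and $q\ge1$. Put $\mathcal R(\mathcal F)=\|\sup_{f\in\mathcal F}|\sum_is_iy_if(u^i)|\|_{L^q}$. Then $\mathcal R(\mathcal F_{j+1})\le2^{18}\mathcal R(\mathcal F_j)$.*

*Proof.* Discard the indices with $y_i=0$. Let $\mathcal F$ be a class of $[-1,1]$-valued functions that contains 1, and let $\mathcal F^l$ be the class of its $l$-fold products. Write
$$fg=\Big(\frac{f+g}2\Big)^2-\Big(\frac{f-g}2\Big)^2,$$
and apply contraction to each square with $\varphi_i(t)=\min(t^2,y_i^2)/(2y_i)$. This gives $\mathcal R(\mathcal F^2)\le8\mathcal R(\mathcal F)$. Repeated doubling gives $\mathcal R(\mathcal F^l)\le8l^3\mathcal R(\mathcal F)$. By Minkowski's inequality,
$$\mathcal R(\mathcal F_{j+1})\le2^{14}\sum_{l\ge1}l^{-5}\mathcal R(\mathcal F_j^l)\le2^{18}\mathcal R(\mathcal F_j).\qquad∎$$

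### 4.2. Analysis of one pass

Put $L=N\gamma^2\varepsilon^2$ and assume $L\ge2\log p$. Note that $L\le N\gamma^2$.

**Lemma 7.** *Fix $(a,b)$, and let $C_0(K)$ be large enough. Except with probability $O(p^2e^{-L})$, with an absolute implied constant, both stages are feasible and*
$$\sum_iw_{i,j-1}\,\tilde m_v(H_{ij})^2\le CN\qquad(j=1,2;\ 0\le v\le p).\tag{11}$$

*Proof.* **Step 1: envelopes.** Let $\nu_1=18K^6\nu_0$. An *envelope* is a variable $Z_i=\nu_1^{-1}\sum_vq_vX_{iv}^2$, where $q$ is a nonrandom probability vector on $\{0,\dots,p\}$. A Gaussian variable $Y$ whose absolute mean and variance are at most $K$ satisfies $\mathbb Ee^{2Y^2/\nu_0}\le2$. By convexity,
$$\mathbb Ee^{2Z_i}\le2,\qquad\text{and hence}\qquad\mathbb E\big[e^{Z_i}\mathbf1\{e^{Z_i}>1/\gamma\}\big]\le2\gamma.\tag{12}$$
Taking $z=x$ in (2) gives $|m|\le(I+\bar\Sigma|B|)|x|$, where $\bar\Sigma$ is the entrywise maximum of $|\Sigma(u)|$. This matrix is nonrandom and has row sums at most $3K^3$. By the Cauchy–Schwarz inequality,
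$$m_v^2\le9K^6\sum_{v'}q^{v}_{v'}\,x_{v'}^2\tag{13}$$
for a nonrandom probability vector $q^v$. The same holds for $\tilde m$, with $2K$ in place of $K$.

Let ψ be one of the $O(p^2)$ functions $\tilde m_v\tilde m_{v'}$ and $\tilde\Sigma(u)_{vv'}$. Since $X_{i0}=1$, each ψ has an envelope with $|\psi(H_{ij})|\le C'Z_i$, where $C'=C'(K)$.

**Step 2: weighted moments.** Fix an envelope, and let $w_i$ be either $w_{i0}$ or $w_{i1}$. We claim that the event
$$\mathcal E=\Big\{\sum_iw_i\min(e^{Z_i},1/\gamma)\le29N\Big\}$$
fails with probability at most $e^{-L}$. The function Φ is convex and increasing, and for $y,z\ge0$,
$$\min(e^z,1/\gamma)\le\Phi(z)\le\min\{e^z,(1+z)/\gamma\},\qquad\Phi(y+z)\le e^y\Phi(z).$$

For $w_i=w_{i1}$, condition on all the pairs $(H_{i1},r_{i1})$. The weights are then fixed and satisfy (5), even if they were set to zero. The vectors $X_i=m_i+\xi_i$ are independent, with $\xi_i$ centered Gaussian. By (13), for a nonrandom probability vector $q'$,
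$$Z_i\le\nu_0^{-1}\sum_vq'_vx_{iv}^2+2\nu_1^{-1}\sum_vq_v\xi_{iv}^2 .$$
So the conditional mean of $\Phi(Z_i)$ is at most $2\sum_vq'_v\Phi(x_{iv}^2/\nu_0)$. By (5), the sum in $\mathcal E$ has conditional mean at most $14N$. For $w_i=1$, its unconditional mean is at most $2N$.

In both cases the summands lie in $[0,\gamma^{-2}]$. Use $e^t\le1+2t$ on $[0,1]$ and Chernoff's bound with parameter $\gamma^2$. The failure probability is at most $e^{-\gamma^2N}\le e^{-L}$, as claimed.

Next, (12) and Chernoff's bound give $\sum_iZ_i\mathbf1\{e^{Z_i}>1/\gamma\}\le3\gamma N$, except with probability $e^{-L}$. Together with $\mathcal E$ and $w_i\le1/\gamma$, this yields $\sum_iw_iZ_i\le32N$. This proves (11).

**Step 3: a feasible point.** Take $w_{ij}^*=w_{i,j-1}r_{ij}/\pi_{ij}$, which satisfies (3). To check (5), put $Y=\gamma^2w_{i1}^*\Phi(X_{iv}^2/\nu_0)$, so that $Y\le1+X_{iv}^2/\nu_0$. Since $\mathbb E[w_{i1}^*\mid X_i]=1$,
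$$\mathbb Ee^Y\le1+\mathbb E[Ye^Y]\le1+e\gamma^2\,\mathbb Ee^{2X_{iv}^2/\nu_0}\le1+6\gamma^2 .$$
As $x_{iv}^2\le X_{iv}^2$, constraint (5) fails for a given $v$ with probability at most $e^{-\gamma^2N}$.

To check (4), fix $j$ and ψ. Write $w_i=w_{i,j-1}$, and let $Z_i$ and $\mathcal E$ be the corresponding envelope and event. Let $u^i$ be the pattern of $H_{ij}$. Condition on all the $X_i$ and $H_{ij}$, which fixes $w_i$, $Z_i$, $u^i$ and $\mathcal E$. The variables
$$Y_i=\gamma^2w_i(r_{ij}/\pi_{ij}-1)\,\psi(H_{ij})/C'$$
are then independent and centered. By (6), $|Y_i|\le Z_i$, and the conditional variance of $Y_i$ is at most $\gamma^2w_iZ_i^2$.

Let $g\in\mathcal F_0$ and $\lambda=\pm\varepsilon/2$. Using $e^t\le1+t+t^2e^{|t|}/2$, the conditional expectation of $e^{\lambda s_iY_ig(u^i)}$ is at most
$$1+2\lambda^2\gamma^2w_ie^{Z_i}.$$
Split $\sum_is_iY_ig(u^i)=T_1+T_2$, where $T_1$ contains the indices with $e^{Z_i}\le1/\gamma$. The definition of $\mathcal E$ gives $\mathbb E[\mathbf1_{\mathcal E}e^{\lambda T_1}]\le e^{58\lambda^2\gamma^2N}\le e^{15L}$. For $T_2$, replace $w_i$ by $1/\gamma$ in the last display. The resulting factors depend only on the independent vectors $X_i$, so (12) gives $\mathbb Ee^{\lambda T_2}\le(1+4\lambda^2\gamma^2)^N\le e^L$.

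Now take $q=L$. The inequality $|t|^L\le(L/(e|\lambda|))^Le^{|\lambda t|}$ shows that
$$\Big\|\mathbf1_{\mathcal E}\sum_is_iY_ig(u^i)\Big\|_{L^q}\le CL/\varepsilon=C\gamma^2N\varepsilon .$$
Taking the maximum over $g\in\mathcal F_0$ costs a bounded factor $(p+1)^{1/L}$. Conditional symmetrization and $h+1$ applications of Lemma 6 then give
$$\Big\|\mathbf1_{\mathcal E}\sup_{f\in\mathcal F_{h+1}}\Big|\sum_iY_if(u^i)\Big|\Big\|_{L^q}\le C\gamma^2N\varepsilon .$$
By Markov's inequality, this variable exceeds $e$ times the right side with probability at most $e^{-L}$. Every product $gg'$ with $g,g'\in\mathcal G$ lies in $\mathcal F_{h+1}$. Thus $w^*$ satisfies (4) when $C_0\ge eCC'$. None of the constants above depends on $C_0$. A union bound over $j$, $v$ and ψ finishes the proof. ∎

**Lemma 8.** *Suppose $\Sigma(\cdot)$ is $(\mathcal G,\Lambda,\theta)$-representable with $\Lambda\ge1\ge\theta$. Put*
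$$\Delta=\|\Omega-\tilde\Omega\|_\infty+\|\mu-\tilde\mu\|_{\max},\qquad\delta=\varepsilon+(\Lambda^2\varepsilon+\theta)\Delta,$$
*and assume $\delta\le1$. Except with probability $c_1p^4e^{-L}$,*
$$\max\{\|\hat\mu-\mu\|_{\max},\ \|\hat\Sigma-\Sigma\|_{\max}\}\le C_1\delta .$$
*Here $c_1$ is absolute and $C_1=C_1(K)\ge1$.*

*Proof.* Fix $(a,b)$. Let $H_{i0}$ be the trivial history, and let $H_{i3}$ consist of $X_i$ and all its rounds. Then $M(H_{i0})=\mathbb EXX^\top$ and $M(H_{i3})=X_iX_i^\top$. Define
$$Q_j=\frac1N\sum_iw_{ij}M(H_{ij})\quad(j=0,1,2),\qquad Q'_j=\frac1N\sum_iw_{i,j-1}M(H_{ij})\quad(j=1,2,3),$$
restricted to rows and columns in $\{0,a,b\}$. The target is $(Q_0)_{ab}$ and the estimate is $(Q_3')_{ab}$. We bound the successive differences along $Q_0,Q_1',Q_1,Q_2',Q_2,Q_3'$.

**Changing the weights.** Let $\Pi=I-\Sigma(u)(B-\tilde B)$. Formula (2) with $z=\tilde m$, together with $(\tilde B\tilde m)_U=0$, gives $m=\Pi\tilde m$. The resolvent identity gives $\Sigma(u)=\Pi\tilde\Sigma(u)$. Therefore
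$$M=\Pi\tilde m\tilde m^\top\Pi^\top+\Pi\tilde\Sigma(u).$$
Define $M'$ by the same formula with $\Pi'=I-V(u)(B-\tilde B)$ in place of Π. Note that $\|B-\tilde B\|_\infty\le C\Delta\le C$.

Each entry of $M'$ is a fixed linear combination of features. Its absolute coefficients sum to at most $2(1+C\Lambda\Delta)^2\le C(1+\Lambda^2\Delta)$. By (4), the averages of this entry under $w_{ij}$ and under $w_{i,j-1}$ differ by at most $C(1+\Lambda^2\Delta)\varepsilon$.

For the remainder, we have $\|\Pi\|_*+\|\Pi'\|_*\le C$ and $\|\Pi-\Pi'\|_*\le C\theta\Delta$. Also $2|\tilde m_v\tilde m_{v'}|\le\tilde m_v^2+\tilde m_{v'}^2$ and $\tilde m_0=1$. So for any nonnegative weights $w_i$ and any entry $(v,v')$,
$$\sum_iw_i\,|M-M'|_{vv'}(H_{ij})\le C\theta\Delta\max_{0\le l\le p}\sum_iw_i\,\tilde m_l(H_{ij})^2 .$$
For $w_i=w_{i,j-1}$ the maximum is at most $CN$, by (11). The same holds for $w_i=w_{ij}$, by (4) applied to the feature $\tilde m_l^2$. Thus on the event of Lemma 7,
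$$\|Q_j-Q_j'\|_{\max}\le C\delta\qquad(j=1,2).\tag{14}$$

**Extending the history.** Fix $j\in\{0,1,2\}$ and condition on all the pairs $(H_{ij},r_{ij})$, with no conditioning if $j=0$. The weights $w_{ij}$ are fixed, the samples remain independent, and each has the form $X=m+\xi$ with ξ centered Gaussian. We have
$$X_vX_{v'}-M_{vv'}=m_v\xi_{v'}+m_{v'}\xi_v+(\xi_v\xi_{v'}-\mathbb E\xi_v\xi_{v'}).$$
The linear part is Gaussian and the last part is sub-exponential. By the Cauchy–Schwarz inequality, the logarithm of the conditional moment generating function at $|\lambda|\le c$ is at most
$$C\lambda^2(1+m_v^2+m_{v'}^2)\le C\lambda^2(M_{00}+M_{vv}+M_{v'v'}).$$

Let $\mathcal H$ be the σ-field generated by $H_{i,j+1}$. It determines $(H_{ij},r_{ij})$, and $M(H_{i,j+1})=\mathbb E[X_iX_i^\top\mid\mathcal H]$. By Jensen's inequality, the same bound therefore holds for $M(H_{i,j+1})_{vv'}-M(H_{ij})_{vv'}$.

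Apply it to sample $i$ at $\lambda=\pm c\gamma^2\varepsilon w_{ij}$, which is allowed by (6), and use $w_{ij}^2\le\gamma^{-2}w_{ij}$. Chernoff's bound for the at most nine entries shows that, except with probability $18e^{-L}$,
$$\|Q'_{j+1}-Q_j\|_{\max}\le C\varepsilon\,(1+\|Q_j\|_{\max}).\tag{15}$$

We have $\|Q_0\|_{\max}\le C$ and $\varepsilon\le\delta\le1$. Alternating (15) and (14) gives $|\hat M_{ab}-\mathbb EX_aX_b|\le C\delta$. A union bound over $(a,b)$, together with $\|\mu\|_{\max}\le K$, proves the lemma. ∎

*Proof of Lemma 1.* Choose $c_2\ge2$ so that $2c_1p^{4-c_2\tau}\le p^{-\tau}$ for all $p\ge2$ and $\tau\ge1$. For the basic estimator, $L=c_2\tau\log p$ and $\Delta\le3K$. Lemma 5(a) gives $\Lambda=5K^2$ and $\theta=0$. So $\delta\le76K^5\varepsilon_n$, which is at most 1 by the sample size condition. Apply Lemma 8. ∎

### 4.3. Proof of Theorem 4

Put $\theta=1/(384C_1K^4d)$. Take $\mathcal G=\mathcal G_k$ and $\Lambda\ge1$ from Lemma 5(b), or from Lemma 5(c) on $\mathcal W(K)$. Then $k\le C\log(2d)$, so a pass consists of $O(p^2)$ linear programs of the stated size.

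First suppose that
$$\varepsilon_n\le c/(\Lambda^4d)\tag{16}$$
for a small enough $c$. Define
$$N_j=\lfloor n2^{-j}\rfloor,\qquad\varepsilon^{(j)}=2^j\varepsilon_n,\qquad\eta_j=2C_14^j\varepsilon_n .$$
Let $J$ be the largest integer with $\eta_J\le1/(8K^3d)$. By (16), $J\ge1$. Also $4^J\le1/\varepsilon_n\le\sqrt n$.

For $j=J,J-1,\dots,1$, make a pass over $N_j$ fresh samples with tolerance $\varepsilon^{(j)}$, and invert at level $\eta_j$. The first pass uses the default working model. Each later pass uses the preceding output $(\hat\mu,\hat\Omega)$, on which we condition. If that $\hat\Omega$ is not positive definite, the procedure stops and returns it.

We claim that, as long as the event of Lemma 8 has held in all earlier passes, the working model of pass $j$ lies in $\mathcal P(2K)$ and satisfies
$$\Delta\le24K^4d\,\eta_{j+1}=96K^4d\,\eta_j.\tag{17}$$
For $j=J$, this follows from $\Delta\le3K$ and the maximality of $J$.

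Assume the claim for $j$. We have $(\varepsilon^{(j)})^2\le\eta_J\varepsilon_n\le\varepsilon_n/d$, so (16) gives $\Lambda^2\varepsilon^{(j)}\le\theta$. Hence
$$\delta\le\varepsilon^{(j)}+2\theta\cdot96K^4d\,\eta_j\le\eta_j/C_1\le1 .$$
On the event of Lemma 8, the errors in $\hat\mu$ and $\hat\Sigma$ are at most $\eta_j$. By (8),
$$\|\hat\Omega-\Omega\|_\infty\le4K^2d\,\eta_j\le1/(2K).$$
Since $\Omega\succeq I/K$, the matrix $\hat\Omega$ is positive definite. Its conditional covariances equal $\sum_{l\ge0}(\Sigma(u)(\Omega-\hat\Omega))^l\Sigma(u)$, which has $\|\cdot\|_*$-norm at most $2K$. So the next working model lies in $\mathcal P(2K)$ and has $\Delta\le5K^2d\,\eta_j$. This proves the claim.

By (8), the final output has $\hat S\subseteq S$ and error at most $4K^2\eta_1\le C\varepsilon_n$. In pass $j$ we have $N_j\ge n2^{-j-1}$, so $L\ge2^{j-1}c_2\tau\log p\ge jc_2\tau\log p$. The failure probabilities sum to at most $2c_1p^{4-c_2\tau}\le p^{-\tau}$.

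In general $\Lambda\le Cd^{C}$, so (16) follows from $n\ge Cd^\kappa\tau\gamma^{-2}\log p$.

On $\mathcal W(K)$ we have $\Lambda\le C$, and it remains to treat the case where (16) fails. Then $\theta\le C\varepsilon_n$. A single pass over all samples, with tolerance $\varepsilon_n$ and the default working model, has $\delta\le C\varepsilon_n$. This is at most 1 when $n\ge C\tau\gamma^{-2}\log p$. Lemma 8 and (8) finish the proof. ∎

## 5. Sharpness analysis

### 5.1. Data missing completely at random

For fixed $K$ and τ, neither the rate nor the sample size in Theorem 2 can be improved. A standard argument shows this already for a known MCAR mechanism.

**Proposition 9.** *Let $p\ge16$, and record each entry independently with probability γ. For every estimator there is a model in $\mathcal W(2)$ with $d=2$ under which, with probability at least $1/2$,*
$$\|\hat\Omega-\Omega\|_{\max}\ge\frac18\min\Big\{1,\sqrt{\frac{\log p}{n\gamma^2}}\Big\}.$$

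*Proof.* Let ρ be twice the right side. For $j\le\lfloor p/2\rfloor$, let model $j$ have zero means, unit variances, and a single nonzero correlation ρ, between variables $2j-1$ and $2j$. These models lie in $\mathcal W(2)$. Their precision matrices are more than ρ apart in $\|\cdot\|_{\max}$.

A sample from model $j$ differs in law from one from $N(0,I)$ only when both of these variables are recorded. So the Kullback–Leibler divergence between the two laws of the data is
$$-\tfrac12n\gamma^2\log(1-\rho^2)\le n\gamma^2\rho^2\le\tfrac1{16}\log p .$$
By Fano's inequality, every rule for identifying $j$ errs with average probability at least
$$1-\frac{(\log p)/16+\log2}{\log\lfloor p/2\rfloor}\ge1-\frac18-\frac13>\frac12 .$$
Apply this to the rule that selects the precision matrix nearest to $\hat\Omega$. ∎

Thus the minimax element-wise rate on $\mathcal P(K)$ is the same for a known Bernoulli mechanism and for an unknown sequential MAR mechanism.

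### 5.2. Data missing at random

Under MCAR, sub-Gaussian coordinates suffice. Under an unknown MAR mechanism they do not. The argument follows the idea of Robins & Ritov (1997).

**Proposition 10.** *Let $p=2$ and $\gamma=1/2$. For every $n$ and every estimator, there are a sequential MAR mechanism and a law on $[-2,2]^2$, with diagonal covariance and variances at least $1/14$, such that $|\hat\omega_{22}-\omega_{22}|\ge1/12$ with probability at least $1/3$.*

*Proof.* Let the first variable be uniform on $\{l/(3k):1\le l\le3k\}$ and always recorded. Let $f$ equal 2 on a fraction $q\in\{1/3,2/3\}$ of this grid, and 1 elsewhere. Let the second variable be $f$ of the first, multiplied by an independent fair sign. Record it with probability 1 on the smaller level set of $f$, and with probability $1/2$ on the larger one. Then $\omega_{22}=1/(1+3q)$, which is $1/2$ or $1/3$.

For both values of $q$, the outcomes "recorded with size 1", "recorded with size 2" and "missing" each have probability $1/3$. Given $q$, draw $f$ uniformly at random. As $k\to\infty$, the $n$ sampled grid points are distinct with probability tending to 1, and the values of $f$ at distinct points become independent. The two mixture laws of the data therefore have total variation distance tending to zero. For large $k$, every test between them has average error at least $1/3$, which proves the claim. ∎

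## 6. Discussion and extensions

We have shown that, for fixed $K$, unknown dependence of the missingness on earlier recorded values does not change the element-wise rate for estimating a Gaussian precision matrix. This answers the MAR question of Kolar & Xing (2012) for sequential mechanisms, with a matching lower bound in $n$, $p$ and γ. Lemma 1 can also be used with any other procedure whose analysis needs only an element-wise bound on the covariance estimate.

Several limitations remain. The rounds must be recorded, so we do not cover every MAR mechanism. Our proof gives a constant of order $\exp(O(K^3))$ in Theorem 2, which we have not tried to optimize, and we do not know whether the bound on $\|\Sigma(\cdot)\|_*$ can be replaced by eigenvalue bounds. Finally, the running time in Theorem 4 is polynomial for bounded degree but only quasi-polynomial when the degree grows.

## References

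Athey, S., Imbens, G., and Wager, S. Approximate residual balancing: debiased inference of average treatment effects in high dimensions. *JRSS B*, 2018.

Bartlett, P. and Mendelson, S. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 2002.

Barvinok, A. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

Bhattacharyya, A., Daskalakis, C., Gouleakis, T., and Wang, Y. Learning high-dimensional Gaussians from censored data. arXiv:2504.19446, 2025.

Cai, T., Liu, W., and Luo, X. A constrained ℓ₁ minimization approach to sparse precision matrix estimation. *JASA*, 2011.

Cai, T. and Zhang, A. Minimax rate-optimal estimation of high-dimensional covariance matrices with incomplete data. arXiv:1605.04358, 2016.

Chérief-Abdellatif, B.-E. and Näf, J. Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a Bayesian approach. arXiv:2603.23449, 2026.

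Demko, S., Moss, W., and Smith, P. Decay rates for inverses of band matrices. *Mathematics of Computation*, 1984.

Kolar, M. and Xing, E. P. Estimating sparse precision matrices from data with missing values. *ICML*, 2012.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Malioutov, D., Johnson, J., and Willsky, A. Walk-sums and belief propagation in Gaussian graphical models. *JMLR*, 2006.

Mutný, M., Dereziński, M., and Krause, A. Convergence analysis of block coordinate algorithms with determinantal sampling. *AISTATS*, 2020.

Park, S., Wang, X., and Lim, J. Estimating high-dimensional covariance and precision matrices under general missing dependence. arXiv:2006.04632, 2020.

Ravikumar, P., Wainwright, M., Raskutti, G., and Yu, B. High-dimensional covariance estimation by minimizing ℓ₁-penalized log-determinant divergence. *Electronic Journal of Statistics*, 2011.

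Robins, J. and Gill, R. Non-response models for the analysis of non-monotone ignorable missing data. *Statistics in Medicine*, 1997.

Robins, J. and Ritov, Y. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 1997.

Rubin, D. Inference and missing data. *Biometrika*, 1976.

Städler, N. and Bühlmann, P. Missing values: sparse inverse covariance estimation and an extension to sparse regression. *Statistics and Computing*, 2012.

Sun, B. and Tchetgen Tchetgen, E. On inverse probability weighting for nonmonotone missing at random data. *JASA*, 2018.

Verchand, K., Pensia, A., Haque, S., and Kuditipudi, R. High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712, 2026.

Viviano, D. and Bradic, J. Dynamic covariate balancing: estimating treatment effects over time with potential local projections. arXiv:2103.01280, 2021.

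Zheng, L. and Allen, G. Graphical model inference with erosely measured data. arXiv:2210.11625, 2022.

Zou, Y., Hu, H., Kremling, G., and Näf, J. Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a nonparametric maximum likelihood approach. arXiv:2608.10113, 2026.

Zubizarreta, J. Stable weights that balance covariates for estimation with incomplete outcome data. *JASA*, 2015.
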